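# Identifying jump points of the derivative under arbitrary weakly stationary noise: a design criterion and a four-cycle threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $\eta_j=f(x_j)+\varepsilon_j$, where $f$ is continuous, $f'$ is Lipschitz apart from finitely many jumps, and the noise is only known to be centred and weakly stationary. We give a necessary and sufficient condition on a fixed design for the number, locations and heights of the jumps to be consistently estimable. If the design is a sum of $d$ sinusoids with nonresonant frequencies that sweeps the domain of $f$, the condition holds exactly when $d\ge4$. The height at a prescribed point is estimable exactly when $d\ge3$. Under Diophantine conditions, the minimax error for the jumps, in bounded Lipschitz norm over bounded classes, has order $(\log n)^{-1/2}$, $n^{-1/10}$ and $n^{-1/6}$ for $d=4,5,6$. No design improves on the last rate. The condition also holds for almost every path of a stationary, weakly mixing design with full support.

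*Keywords:* Derivative; Jump; Weakly stationary noise; Quasi-periodic design; Minimax rate; Wavelets

## 1. Introduction

A jump in the derivative of a regression function marks a level of the input at which the response changes its slope. When the data are recorded in time, both the input and the noise are usually dependent, and little is known about the dependence in the noise. One then needs to know whether the jumps can be identified at all.

Wang (1995, 1999) treated jumps and cusps by wavelets under Gaussian noise. Luan and Xie (2001) removed the Gaussian assumption in the model

$$\eta_j=f(x_j)+\varepsilon_j,\qquad j=1,2,\dots,n. \tag{1.1}$$

They estimated the number, locations and heights of the jumps of $f'$ consistently in probability. Their noise is weakly stationary with summable covariances, and their design is geometrically mixing with bounded densities. Optimal location rates under white noise are due to Goldenshluger et al. (2006) and Cheng and Raimondo (2008), and Bengs and Holzmann (2019) constructed confidence sets. Wishart and Kulik (2010) allowed either the noise or the design to be a long-memory linear process, the other being i.i.d. Each of these works restricts the dependence in the noise.

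Broader noise classes have been studied for other targets. Cohen et al. (2004) gave conditions for least squares in linear regression to be consistent over classes of noise spectra. Juditsky and Nemirovski (2018), in the line of Donoho (1994), obtained nearly minimax linear estimators on certain convex sets when only the noise covariance is constrained. Lev et al. (2015) studied which spaces of infinite signals can be detected in white noise. These results do not settle the present problem, in which the spectrum is unrestricted and the number of jumps is a discontinuous function of $f$.

In this paper we assume nothing about the noise beyond zero mean and weak stationarity, and we determine all fixed designs for which the problem of Luan and Xie is solvable. We then evaluate the criterion for inputs made of $d$ incommensurate cycles, such as idealised tidal levels. Under these designs even the slope of a straight line cannot be estimated consistently. Nevertheless the jumps of $f'$ can be identified, and four cycles are necessary and sufficient. With three cycles the height at any given point can be estimated, but the jumps cannot be counted. For Diophantine frequencies we find the minimax rates with four, five and six cycles. For random designs independent of the noise, we obtain strong consistency with no mixing rate, no density bounds and no decay of the noise covariances. To our knowledge the criterion, the thresholds and the rates for cyclic designs are new.

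Section 2 sets out the assumptions and the criterion. The estimators and theorems are in Section 3, and Section 4 contains examples and limitations. Proofs are deferred to the appendix.

## 2. Preliminaries

The design $x=(x_j)_{j\ge1}$ in (1.1) is a fixed real sequence unless stated otherwise. Functions on $[0,1]$ are set to zero outside it. We make two assumptions.

**(A1)** On $[0,1]$,
$$f(y)=g(y)+\sum_{l=1}^q h_l\,(y-t_l)_+ ,$$
where $g$ has a Lipschitz derivative, $q\ge0$, $0<t_1<\dots<t_q<1$ and $h_l\ne0$.

**(A2)** $\{\varepsilon_j\}$ is real and weakly stationary with mean zero.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Under (A2), $E\varepsilon_j\varepsilon_k=\int e^{i(j-k)\lambda}\nu(d\lambda)$ for a finite symmetric measure $\nu$ on $\mathbb T$, which we call a spectral measure. Its mass $|\nu|$ is the variance. We write $\Gamma_n(\nu)$ for the covariance matrix of $n$ consecutive terms.

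Let $Jf$ be the signed measure with mass $h_l$ at $t_l$. We use the bounded Lipschitz norm
$$\|\mu\|=\sup\Big\{\int\varphi\,d\mu:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
For an integer $R\ge4$, let $\mathcal F_R$ consist of the functions in (A1) for which every $t_l$ lies in $[1/R,1-1/R]$ and
$$\max\Big\{q,\ \sum_l|h_l|,\ \sup|g|,\ \sup|g'|,\ \operatorname{Lip}g'\Big\}\le R .$$
These classes increase and exhaust (A1), and $\mathcal F_R-\mathcal F_R\subset\mathcal F_{2R}$. By the Arzelà–Ascoli theorem and the uniqueness of the decomposition in (A1), $\mathcal F_R$ is compact in $C[0,1]$ and $J$ is continuous on it. For $0<\delta\le1$ put
$$\mathcal D(R,\delta)=\{u\in\mathcal F_R:\ \|Ju\|\ge\delta\}.$$
For a finitely supported sequence $w$, write $\hat w(\lambda)=\sum_jw_je^{ij\lambda}$.

**Definition.** The design *masks jumps* if there are a probability measure $\pi$ on some $\mathcal D(R,\delta)$ and a spectral measure $\nu$ such that
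$$\int\Big|\sum_jw_ju(x_j)\Big|^2\pi(du)\le\int|\hat w(\lambda)|^2\nu(d\lambda)\quad\text{for all finitely supported }w. \tag{2.1}$$

Real and complex $w$ give the same condition. It says that some random function with jumps, read along the design, has second moments dominated by a stationary covariance. Domination of this kind is familiar from the theory of harmonizable sequences (Miamee and Salehi, 1978).

We will examine three kinds of design.

**(D1) Cyclic designs.** Here $x_j=X(\theta_j)$, where $\theta_j=\beta+j\omega\in\mathbb T^d$ and
$$X(z)=\tfrac12+\sum_{k=1}^da_k\cos z_k,\qquad a_k>0,\quad\sum_ka_k=\tfrac12 .$$
The frequencies are nonresonant: $m\cdot\omega\notin2\pi\mathbb Z$ for $m\in\mathbb Z^d\setminus\{0\}$. We say that $\omega$ has *type* $\tau\ge d$ if $\operatorname{dist}(m\cdot\omega,2\pi\mathbb Z)\ge c|m|^{-\tau}$ for some $c>0$ and all $m\neq0$. Almost every $\omega$ has type $\tau$ for every $\tau>d$. The vector $\omega_k=2\pi\,2^{k/(d+1)}$ has type $d$ (Schmidt, 1980, Chapter II).

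**(D2) Weakly mixing designs.** The design is a strictly stationary sequence $\{\xi_j\}$, weakly mixing in the sense of ergodic theory, and the support of $\xi_1$ contains $[0,1]$. Strong mixing at any rate implies weak mixing.

**(D3) Geometrically mixing designs.** The design $\{\xi_j\}$ is strictly stationary, and its strong mixing coefficients $\alpha(k)$ decay geometrically. On $[0,1]$ the density of $\xi_1$ lies between two positive constants. On $[0,1]^2$ the densities of $(\xi_1,\xi_{1+k})$, $k\ge1$, are uniformly bounded.

The designs of Luan and Xie (2001) satisfy (D3), and hence (D2).

## 3. Main results

Write $u(x)=(u(x_1),\dots,u(x_n))^\top$, $e_\lambda=(e^{ij\lambda})_{j\le n}$ and $\|y\|_Q^2=y^*Qy$. Let $\mathcal Q_n$ be the set of real positive semidefinite $n\times n$ matrices with $\sup_\lambda\|e_\lambda\|_Q\le1$. Averaging over $\lambda$ gives $\operatorname{tr}Q\le1$, so $\mathcal Q_n$ is compact. Define
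$$I_n(R,\delta)=\max_{Q\in\mathcal Q_n}\ \min_{u\in\mathcal D(R,\delta)}\|u(x)\|_Q^2 . \tag{3.1}$$
This quantity depends only on $x_1,\dots,x_n$ and is nondecreasing in $n$.

For each $k\ge4$ we proceed in three steps.

1. Let $n_k$ be the least $n\ge k$ with $I_n(2k,2^{-k})\ge2^k$, and let $Q_k$ attain the corresponding maximum in (3.1). Put $n_k=\infty$ if there is no such $n$.
2. Using the first $n_k$ observations, let $\hat f_k$ minimise $\|\eta-u(x)\|_{Q_k}$ over $u\in\mathcal F_k$.
3. Among the $u\in\mathcal F_k$ with $\|Ju-J\hat f_k\|\le2^{-k}$, choose one with the fewest jump points, and call it $\tilde f_k$.

Given $n$ observations, take the largest $k$ with $n_k\le n$. Let $\hat q$, $\hat t_l$, $\hat h_l$ be the number, ordered locations and heights of the jumps of $\tilde f_k'$. If there is no such $k$, set $\hat q=0$. The optimisations are over compact sets, and we fix Borel selections. Step 3 uses the idea of taking the simplest member of a confidence set (Donoho, 1988; Frick et al., 2014). The procedure needs no bound on the noise variance, the smoothness, the heights or the spacing of the jumps.

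**Theorem 3.1.** *For any fixed design the following are equivalent.*

1. *The design does not mask jumps.*
2. *For every $f$ satisfying (A1) and every noise satisfying (A2), almost surely $\hat q=q$ for all large $n$, $\hat t_l\to t_l$ and $\hat h_l\to h_l$ $(1\le l\le q)$.*
3. *Some estimator of $q$ is consistent in probability for every $f$ satisfying (A1) and every noise satisfying (A2) that has a spectral density.*

**Theorem 3.2.** *Let the design satisfy (D1).*

1. *It masks jumps if and only if $d\le3$. Thus the statements of Theorem 3.1 hold if and only if $d\ge4$.*
2. *Fix $t\in(0,1)$. An estimator of $f'(t+)-f'(t-)$ that is consistent whenever (A1) and (A2) hold exists if and only if $d\ge3$.*

To describe rates, fix $R\ge4$ and $\sigma>0$. The *minimax error* $\Delta_n$ is the infimum of those $\delta$ for which some estimator $\hat J$, based on $n$ observations, satisfies
$$P(\|\hat J-Jf\|>\delta)\le\tfrac14$$
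for all $f\in\mathcal F_R$ and all noises (A2) of variance at most $\sigma^2$. The constants below may depend on $R$, $\sigma$ and the parameters of the design.

**Theorem 3.3.** *Every design has $\Delta_n\ge cn^{-1/6}$. Under (D1),*
$$\Delta_n\asymp\begin{cases}1,&d\le3,\\ (\log n)^{-1/2},&d=4,\ \omega\text{ of any finite type},\\ n^{-1/10},&d=5,\ \omega\text{ of type }5,\\ n^{-1/6},&d=6,\ \omega\text{ of type }6.\end{cases}$$
*For almost every $\omega$, the last two rates hold up to a factor $n^{o(1)}$.*

The upper bounds are attained by least squares in a norm built from empirical wavelet coefficients; see (A.9).

**Theorem 3.4.**

1. *Under (D2), almost every path of the design does not mask jumps. Hence, under (A1) and (A2) with the noise independent of the design, $\hat q$, $\hat t_l$ and $\hat h_l$ are strongly consistent.*
2. *Under (D3), the minimax error of the realised design satisfies $cn^{-1/6}\le\Delta_n\le Cn^{-1/6}$ with probability tending to one.*

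## 4. Examples and remarks

Consider the explicit designs
$$x_j=\frac12+\frac1{2d}\sum_{k=1}^d\cos\big(2\pi j\,2^{k/(d+1)}\big).$$
The table shows what can be estimated consistently under (A1) and (A2). The column on the slope is justified at the end of the proof of Theorem 3.2.

| Cycles $d$ | Slope of a linear $f$ | Height at a given point | Number, locations and heights | Order of $\Delta_n$ |
|---|---|---|---|---|
| 1, 2 | no | no | no | $1$ |
| 3 | no | yes | no | $1$ |
| 4 | no | yes | yes | $(\log n)^{-1/2}$ |
| 5 | no | yes | yes | $n^{-1/10}$ |
| 6 | no | yes | yes | $n^{-1/6}$ |

For this loss, six deterministic cycles give the same rate as an i.i.d. uniform design.

The number four comes from a Sobolev embedding. Stationary noise can imitate functions on $\mathbb T^d$ with absolutely summable Fourier coefficients. A jump of $f'$ at a uniformly random level behaves in (2.1) like a bounded set in $H^2(\mathbb T^d)$, and this space has summable coefficients exactly when $d<4$. A jump at a fixed level is harder to imitate. For $d=3$ no point mass $\pi$ satisfies (2.1), so the randomisation in the criterion is essential.

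The results have the following limitations.

- The lower bounds use the full generality of weak stationarity. We do not claim them for Gaussian or ergodic noise, nor the impossibility statements for noise with summable covariances.
- Optimality in Theorem 3.4(2) is conditional on the design.
- The error $\Delta_n$ is uniform over jumps that may be arbitrarily small or close together. An isolated jump of fixed height can be located faster in the models cited in Section 1.
- We have not determined the rate for $d\ge7$, and we make no claim about computational cost.

## Appendix

We first establish seven lemmas and then prove the theorems. The positive constants $c,C$ do not depend on $n,b,\delta$ or $u$, and $n$ is taken large. Write $\langle s\rangle=1+|s|$. On the line, $\hat\mu(s)=\int e^{isy}\mu(dy)$. On $\mathbb T^d$, $dz$ is normalised Haar measure and $c_m(G)=\int G(z)e^{-im\cdot z}dz$. Finally, $C_\pi=\int u(x)u(x)^\top\pi(du)$.

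**Lemma A.1.** *$I_n(R,\delta)$ is the least mass of a spectral measure $\nu$ such that $C_\pi\preceq\Gamma_n(\nu)$ for some probability $\pi$ on $\mathcal D(R,\delta)$. The design masks jumps if and only if $\sup_nI_n(R,\delta)<\infty$ for some $R,\delta$.*

**Proof.** The matrices $C_\pi$ form a compact convex set, so the minimax theorem gives
$$I_n(R,\delta)=\min_\pi\max_{Q\in\mathcal Q_n}\operatorname{tr}(QC_\pi).$$
Fix $\pi$ and let $M$ be the inner maximum. For $Q\in\mathcal Q_n$,
$$\operatorname{tr}(Q\Gamma_n(\nu))=\int\|e_\lambda\|_Q^2\,\nu(d\lambda)\le|\nu|. \tag{A.1}$$
Hence $C_\pi\preceq\Gamma_n(\nu)$ implies $M\le|\nu|$.

Conversely, the set $\{\Gamma_n(\nu)-P:|\nu|\le M,\ P\succeq0\}$ is closed and convex. If it did not contain $C_\pi$, a nonzero symmetric $Q$ would separate the two strictly. Varying $P$ shows that $Q\succeq0$. Varying $\nu$ shows that $\operatorname{tr}(QC_\pi)>M\max_\lambda\|e_\lambda\|^2_Q$. After normalising $Q$, this contradicts the definition of $M$.

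It follows that (2.1) bounds $I_n$. If $I_n$ is bounded, any weak limit point of the optimal pairs $(\pi_n,\nu_n)$ satisfies (2.1). □

We may always take $\pi$ invariant under $u\mapsto-u$, since symmetrising does not change $C_\pi$.

**Lemma A.2.** *Let $U$ have a symmetric law $\pi$ with $C_\pi\preceq\Gamma_n(\nu)$. There is a noise (A2) with spectral measure $\nu$ whose first $n$ terms equal $U(x)$ on an event of probability $1/2$ independent of $U$.*

**Proof.** According to a fair coin, let $Y$ be $U(x)$ or an independent centred Gaussian vector with covariance $2\Gamma_n(\nu)-C_\pi$. Then $Y$ is centred with covariance $\Gamma_n(\nu)$.

Let $\{Z_j\}$ be an independent centred Gaussian sequence with spectral measure $\nu$. Let $L_j(Z_1,\dots,Z_n)$ be the best linear predictor of $Z_j$, with $L_j$ the $j$th coordinate for $j\le n$. Then
$$\varepsilon_j=L_j(Y)+Z_j-L_j(Z_1,\dots,Z_n)$$
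has the covariances of $\{Z_j\}$ and begins with $Y$. □

**Lemma A.3.**

1. *Let $Q$ attain $I_n(2R,\delta)$, and let $\hat f$ minimise $\|\eta-u(x)\|_Q$ over $\mathcal F_R$. If $f\in\mathcal F_R$ and the noise satisfies (A2) with variance at most $\sigma^2$, then*
$$P(\|J\hat f-Jf\|\ge\delta)\le4\sigma^2/I_n(2R,\delta).$$
*In particular, $I_n(2R,\delta)\ge16\sigma^2$ implies $\Delta_n\le\delta$.*
2. *If $I_n(R,\delta)\le\sigma^2$, then $\Delta_n\ge\delta/2$.*

**Proof.** (1) We have $\|(\hat f-f)(x)\|_Q\le2\|\varepsilon\|_Q$, and $E\|\varepsilon\|_Q^2\le\sigma^2$ by (A.1). On the event in question, $\hat f-f\in\mathcal D(2R,\delta)$. Now apply Markov's inequality.

(2) Suppose that $\hat J$ achieves an accuracy $\delta'<\delta/2$. On noiseless data $u(x)$ with $u\in\mathcal D(R,\delta)$, it gives $\|\hat J\|>\delta'$ with probability at least $3/4$. Take $f=0$ and the noise provided by Lemmas A.1 and A.2. The error then exceeds $\delta'$ with probability at least $3/8$, a contradiction. □

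**Lemma A.4.**

1. *For every design and $\delta\le1/4$, $I_n(R,\delta)\le Cn\delta^6$.*
2. *Under (D1), $I_n(R,\delta)$ is at most $C\delta^2$ if $d\le3$, at most $C\delta^2\log n$ if $d=4$, and at most $C\delta^2n^{1/5}$ if $d=5$.*

**Proof.** Fix an interval $B\subset[1/4,3/4]$ and $b>0$. The count $N(t)=\#\{j\le n:|x_j-t|\le b\}$ has integral $2nb$. Let $T$ be uniform on $\{t\in B:N(t)\le4nb/|B|\}$. By Markov's inequality its density is at most $2/|B|$. If $|r_t|\le H\,1_{[t-b,t+b]}$, then for $w\in\mathbb R^n$,
$$E\Big|\sum_jw_jr_T(x_j)\Big|^2\le E\Big[N(T)\sum_jw_j^2r_T(x_j)^2\Big]\le Cnb^2H^2\sum_jw_j^2 . \tag{A.2}$$
This is domination by white noise of variance $Cnb^2H^2$.

(1) The function $r_t(y)=\frac12(\delta/2-|y-t|)_+^2$ has one derivative jump, of height $-\delta$, and belongs to $\mathcal D(R,\delta)$. Use (A.2) with $b=\delta$ and $H=\delta^2$, and then Lemma A.1.

(2) The function $X$ has finitely many critical values. Choose $B$ with a compact neighbourhood $B'$ that avoids them. The image of $dz$ under $X$ then has a bounded density on $B'$. Let $b$ be small, and let $\pi$ be the law of $y\mapsto\delta(y-T)_+$.

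Let $\phi_b=b^{-1}\phi(\cdot/b)$, where $\phi$ is an even smooth probability density on $[-1,1]$. Write $(y-t)_+=k_t(y)+r_t(y)$, where $k_t$ is the convolution of the left side with $\phi_b$. Then (A.2) applies to $r_t$ with $H=b$.

For the smooth part, duality in $L^2$ gives
$$E\Big|\sum_jw_jk_T(x_j)\Big|^2=\sup_v\Big|\sum_jw_jv(x_j)\Big|^2,$$
where $v=E[\zeta(T)k_T]$ and $E\zeta(T)^2\le1$. Each such $v$ is smooth, with $v$ and $v'$ uniformly bounded on $[0,1]$. Moreover, $v''$ is the convolution of $\phi_b$ with $\zeta$ times the density of $T$. So $v''$ is supported in $B'$, $\|v''\|_2\le C$ and $\|v'''\|_2\le C/b$. The chain rule gives $\|v\circ X\|_{H^2}\le C$ and $\|v\circ X\|_{H^3}\le C/b$. Therefore
$$\sum_m\frac{|c_m(v\circ X)|^2}{\nu_m}\le C,\qquad\nu_m=\langle m\rangle^{-4}(1+b^2|m|^2)^{-1}.$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_jw_jv(x_j)\Big|^2=\Big|\sum_mc_m(v\circ X)e^{im\cdot\beta}\hat w(m\cdot\omega)\Big|^2\le C\sum_m\nu_m|\hat w(m\cdot\omega)|^2 .$$
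Lemma A.1 now yields $I_n(R,\delta)\le C\delta^2(\sum_m\nu_m+nb^4)$. The sum is $O(1)$ for $d\le3$, $O(\log(1/b))$ for $d=4$ and $O(1/b)$ for $d=5$. Take $b=n^{-1/4}$ in the first two cases and $b=n^{-1/5}$ in the third. □

In the next three lemmas, (D1) holds with $d\ge4$, and $R$ is fixed.

**Lemma A.5.** *There is a smooth $\chi\ge0$ on $\mathbb T^d$ with two properties. The image of $\chi\,dz$ under $X$ has a density $p\in C_c^\infty(0,1)$ equal to $1$ on $[1/R,1-1/R]$. The functions $G_s=\chi e^{isX}$ satisfy, for every $N$,*
$$|c_m(G_s)|\le C_N\langle s\rangle^{-d/2}\min\Big(\frac{\langle s\rangle}{\langle m\rangle},\frac{\langle m\rangle}{\langle s\rangle}\Big)^N. \tag{A.3}$$

**Proof.** Let $O=\{z:\sin z_k\cos z_k\ne0\text{ for all }k\}$. On $O$ the map $X$ is a submersion, and $X(O)=(0,1)$. Indeed, a level $t\ne1/2$ is reached with every $\cos z_k=2t-1$. The level $1/2$ is reached with small nonzero cosines satisfying $\sum_ka_k\cos z_k=0$. Hence some nonnegative function in $C_c^\infty(O)$ has a smooth image density that is positive on $[1/R,1-1/R]$. Multiplying it by a suitable smooth function of $X$ gives $\chi$.

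The phase $sX(z)-m\cdot z$ is a sum of functions of one variable. On small boxes covering the support of $\chi$, each has second derivative at least $c|s|$ in modulus. By van der Corput's lemma, the corresponding oscillatory integrals over subintervals are $O(\langle s\rangle^{-1/2})$ (Stein, 1993, Chapter VIII, §1). Split $\chi$ by a partition of unity, and write each piece as the integral of its mixed derivative $\partial_1\cdots\partial_d$. Fubini's theorem then gives $|c_m(G_s)|\le C\langle s\rangle^{-d/2}$.

If $|m|\ge C|s|$ or $|m|\le c|s|$, the gradient of the phase has length at least $c(|s|+|m|)$ on the support of $\chi$. Repeated integration by parts gives decay faster than any power of $\langle s\rangle+\langle m\rangle$. In the remaining range $\langle s\rangle\asymp\langle m\rangle$. □

For $u\in\mathcal F_R$ we now have, in the sense of distributions,
$$(up)''=Ju+r_u,\qquad|r_u|\le C\,1_{[0,1]}. \tag{A.4}$$

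Let $(\rho_j)_{j\le n}$ be the law of the sum of two independent uniform variables on $\{1,\dots,\lfloor n/2\rfloor\}$. Then $|\hat\rho(\lambda)|\le C(1+n\operatorname{dist}(\lambda,2\pi\mathbb Z))^{-2}$. Put
$$A_n(s,\lambda)=\sum_j\rho_jG_s(\theta_j)e^{ij\lambda}=\sum_mc_m(G_s)e^{im\cdot\beta}\hat\rho(\lambda+m\cdot\omega). \tag{A.5}$$
Also fix an even Schwartz probability density $K$ with $K(0)>0$ and $\hat K$ supported in $[-1,1]$. Write $K_\Omega=\Omega K(\Omega\,\cdot)$. The next proof uses the smoothing argument that is standard in lattice point problems.

**Lemma A.6.** *Let $\omega$ have type $\tau$, and put $\kappa=\tau-d/2\ge2$. For all $s,\lambda$ and $u\in\mathcal F_R$,*
$$|A_n(s,\lambda)|\le C\langle s\rangle^{-d/2}\big(1+\langle s\rangle^\tau/n\big), \tag{A.6}$$
$$\Big|\sum_j\rho_jG_s(\theta_j)u(x_j)-\widehat{up}(s)\Big|\le C\big(\langle s\rangle^\kappa/n+n^{-2/(\kappa+1)}\big). \tag{A.7}$$

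**Proof.** The points $m\cdot\omega$ with $|m|\le M$ are $cM^{-\tau}$-separated in $\mathbb T$. Therefore
$$\sum_{|m|\le M}|\hat\rho(\lambda+m\cdot\omega)|\le C\Big(1+\frac{M^\tau}n\Big),\qquad\sum_{0<|m|\le M}|\hat\rho(m\cdot\omega)|\le C\frac{M^\tau}n .$$
Apply these bounds with $M=2^r\langle s\rangle$, $r\ge0$, and use (A.3) with $N>\tau$. The first gives (A.6). Let $P_n$ be the measure that places mass $\rho_j\chi(\theta_j)$ at $x_j$ for each $j$. Since $c_0(G_s)=\hat p(s)$, the second gives
$$|\hat P_n(s)-\hat p(s)|\le C\langle s\rangle^\kappa/n. \tag{A.8}$$

The left side of (A.7) is $|\int ue^{isy}(dP_n-p\,dy)|$. It is unchanged if we multiply $u$ by a fixed function in $C_c^\infty(0,1)$ equal to $1$ on $X(\operatorname{supp}\chi)$. We may thus assume that $u''$ is a measure on $\mathbb R$ of total variation at most $C$, and that $|\hat u(v)|\le C\langle v\rangle^{-2}$.

Put $\Omega=n^{1/(\kappa+1)}$. By Fourier inversion and (A.8), the contribution of $u*K_\Omega$ is at most
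$$\frac Cn\int_{|v|\le\Omega}\langle v\rangle^{-2}\langle s-v\rangle^\kappa dv\le\frac{C(\langle s\rangle^\kappa+\Omega^{\kappa-1})}n=C\Big(\frac{\langle s\rangle^\kappa}n+\Omega^{-2}\Big).$$

The remainder is $u-u*K_\Omega=u''*\big(\Omega^{-1}\ell(\Omega\,\cdot)\big)$, where $\ell=(\cdot)_+-(\cdot)_+*K$. The function $\ell$ decreases rapidly because $K$ is even. By (A.8),
$$P_n*K_\Omega\le\sup p+C\Omega^{\kappa+1}/n\le C.$$
So every interval of length $1/\Omega$ has mass $O(1/\Omega)$ under both $P_n$ and $p\,dy$. The remainder therefore contributes $O(\Omega^{-2})$. □

Let $\psi$ be the $d$th derivative of a smooth probability density supported in $|y|\le1/(3R+1)$. Then $\hat\psi(s)=O(|s|^d)$ at zero, and $\hat\psi$ does not vanish on $[1,3R+1]$. For $y\in\mathbb C^n$ define the empirical wavelet coefficients and their energy by
$$W_{b,t}(y)=\sum_j\rho_j\chi(\theta_j)\,b^{-2}\psi''\Big(\frac{x_j-t}b\Big)y_j,\qquad\|y\|_b^2=\frac1b\int_{\mathbb R}|W_{b,t}(y)|^2dt. \tag{A.9}$$
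The energy is given by a real positive semidefinite matrix. By Plancherel's theorem,
$$\|y\|_b^2=\frac b{2\pi}\int|\hat\psi(bs)|^2s^4\Big|\sum_j\rho_jG_s(\theta_j)y_j\Big|^2ds. \tag{A.10}$$

**Lemma A.7.** *Under the conditions of Lemma A.6, for $u\in\mathcal F_R$ and $0<b\le1$,*
$$\|u(x)\|_b\ge c\|Ju\|-C\big(b+b^{-2-\kappa}n^{-1}+b^{-2}n^{-2/(\kappa+1)}\big).$$

**Proof.** Replace the sum in (A.10) by $\widehat{up}(s)$. By (A.7) and the triangle inequality, this changes the norm by at most the last two error terms. By (A.4), the coefficient $W_{b,t}$ becomes
$$\int b^{-2}\psi''\Big(\frac{y-t}b\Big)u(y)p(y)\,dy=\sum_lh_l\,\psi\Big(\frac{t_l-t}b\Big)+O(b),$$
where $t_l,h_l$ refer to $u$. The sum vanishes outside a set of $t$ of measure $2Rb$. Integrating over that set only, we find that the modified norm is at least $M-Cb$, where
$$M^2=\frac b{2\pi}\int|\hat\psi(bs)|^2|P(s)|^2ds,\qquad P(s)=\sum_lh_le^{ist_l}.$$

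To deal with clustered jumps we use the recurrence behind Turán's power sum inequalities. Let $S_a$ denote translation by $a$. The operator $\prod_l(1-e^{-iat_l}S_a)$ annihilates $P$, so
$$|P(s)|\le2^R\sum_{r=1}^R|P(s+ra)|.$$
Square this and average over $a\in[2/b,3/b]$. We obtain
$$\sup_{|s|\le1/b}|P(s)|^2\le Cb\int_{1/b}^{(3R+1)/b}|P(s)|^2ds\le CM^2 .$$

A test function $\varphi$ in the definition of $\|Ju\|$ extends to a $1$-Lipschitz function supported in $[-1,2]$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\int|\hat\varphi|\le C$. Also $|\varphi-\varphi*K_{1/b}|\le Cb$, and the transform of $\varphi*K_{1/b}$ is supported in $|s|\le1/b$. Hence $\|Ju\|\le C(M+b)$. □

**Proof of Theorem 3.1.** (1)⇒(2). By Lemma A.1 every $n_k$ is finite, so the index $k$ in use tends to infinity with $n$. For large $k$ we have $f\in\mathcal F_k$. Lemma A.3(1) and the Borel–Cantelli lemma show that, almost surely, $\|J\hat f_k-Jf\|<2^{-k}$ for all large $k$. Then $f$ is a candidate in Step 3. Thus $J\tilde f_k$ has at most $q$ atoms and $\|J\tilde f_k-Jf\|\le2^{1-k}$.

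Testing against a narrow tent function at $t_l$ shows that every neighbourhood of $t_l$ eventually contains an atom of $J\tilde f_k$. So there are exactly $q$ atoms, and their locations converge. Testing against a Lipschitz function equal to $1$ near $t_l$ and $0$ near the other jump points shows that the heights converge.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that (2.1) holds with $\pi$ symmetric, and that $q_n^*$ is consistent as in (3). Put $M=|\nu|+1$. For each $n$, the matrix $\Gamma_n(\nu)+\mathrm{Id}$ is Toeplitz and positive definite. By the Yule–Walker equations it is the covariance matrix of $n$ terms of a stationary autoregression. Lemma A.2 therefore gives a noise of variance $M$, with a spectral density, whose first $n$ terms equal $U(x)$ on an independent event of probability $1/2$.

We add up such noises. Let $\varepsilon^{(0)}$ be i.i.d. $N(0,1)$ and $N_0=1$. Given $\varepsilon^{(k-1)}$, which has a spectral density, put $b_k=2^{-k}(MN_{k-1})^{-1/2}$. Let $U_k\sim\pi$ be independent of the preceding variables. By consistency and dominated convergence, there is $N_k>N_{k-1}$ with
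$$P\big\{q^*_{N_k}\big(b_kU_k(x)+\varepsilon^{(k-1)}\big)\ge1\big\}\ge\tfrac12 .$$
Construct the above noise $\zeta^{(k)}$ from $U_k$ with $n=N_k$, independently of the earlier stages. Set $\varepsilon^{(k)}=\varepsilon^{(k-1)}+b_k\zeta^{(k)}$. Then $P\{q^*_{N_k}(\varepsilon^{(k)})\ge1\}\ge1/4$.

The $L^2$ limit $\varepsilon$ satisfies (A2) and has a spectral density. The first $N_k$ terms of $\varepsilon-\varepsilon^{(k)}$ have expected Euclidean norm at most $\sum_{r>k}b_r(MN_k)^{1/2}\le2^{-k}$. Shifting a standard Gaussian vector by $v$ changes probabilities by at most $|v|$. Conditioning on all the $\zeta^{(r)}$, we get
$$P\{q^*_{N_k}(\varepsilon)\ge1\}\ge\tfrac14-2^{-k}.$$
This contradicts consistency at $f=0$. □

**Proof of Theorem 3.2.** (1) For $d\le3$, apply Lemmas A.4(2) and A.1.

Let $d\ge4$ and suppose that (2.1) holds. Take $w_j=\rho_jG_s(\theta_j)$ and let $n\to\infty$. Nonresonance gives $\hat\rho(m\cdot\omega)\to0$ for $m\ne0$. So the $\theta_j$ are equidistributed with weights $\rho_j$, and $\sum_jw_ju(x_j)\to\widehat{up}(s)$. By (A.5), $|\hat w(\lambda)|$ converges boundedly to $|c_m(G_s)|$ at $\lambda=-m\cdot\omega$, and to zero elsewhere. Multiplying by $s^4$ and using (A.4), we obtain
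$$\int\big|\widehat{Ju}(s)+\hat r_u(s)\big|^2\pi(du)\le\sum_m\nu\{-m\cdot\omega\}\;s^4|c_m(G_s)|^2 .$$
Since $d\ge4$, (A.3) shows that $s^4|c_m(G_s)|^2$ is bounded in $(s,m)$. For each $m$ it tends to zero as $s\to\infty$. The right side therefore tends to zero by dominated convergence.

On the other hand, the average of $|\widehat{Ju}+\hat r_u|^2$ over $[S,2S]$ tends, as $S\to\infty$, to the sum of the squared jump heights of $u$. This sum is positive on $\mathcal D(R,\delta)$. Fatou's lemma gives a contradiction.

(2) *The case $d\ge3$.* At a point of the set $O$ from Lemma A.5, the bordered Hessian of $X$ shows that the level surface has nonzero Gaussian curvature if
$$\sum_ka_k\frac{\sin^2z_k}{\cos z_k}\ne0 .$$
Such a point exists on $\{X=t\}$. For $t\neq1/2$, take all cosines equal to $2t-1$. For $t=1/2$, choose small nonzero cosines with $\sum_{k\ge2}a_k\cos z_k=0$. Then take $\cos z_1\neq0$ sufficiently small and adjust $\cos z_2$.

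Near this point use the coordinates $z'=(z_1,\dots,z_{d-1})$ and $y=X(z)$. Let $a(z')$ be a smooth probability density with small support, and let $\varphi\in C_c^\infty(-1,1)$ satisfy $\varphi(0)=1$. For small $b$, define a smooth function $H_b$ on $\mathbb T^d$ by
$$H_b\,dz=a(z')\,b^{-2}\varphi''\Big(\frac{y-t}b\Big)\,dz'dy .$$
Integration by parts gives $\int H_b\,(f\circ X)\,dz\to f'(t+)-f'(t-)$ as $b\to0$. Moreover,
$$c_m(H_b)=\int b^{-2}\varphi''\Big(\frac{y-t}b\Big)S_m(y)\,dy,\qquad S_m(y)=\int a(z')e^{-im\cdot z(z',y)}dz'.$$

A smooth compactly supported density on a hypersurface with nonzero Gaussian curvature has Fourier transform $O(\langle m\rangle^{-(d-1)/2})$. The bound is uniform over compact smooth families (stationary phase; Stein, 1993, Chapter VIII, §§2–3). Each derivative in $y$ costs a factor $\langle m\rangle$. So $|S_m|\le C\langle m\rangle^{-1}$ and $|S_m''|\le C\langle m\rangle$ near $t$. Estimating directly, or after two integrations by parts, gives
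$$|c_m(H_b)|\le C\min\big\{(b\langle m\rangle)^{-1},\ b\langle m\rangle\big\}.$$
Hence $H^{(k)}=k^{-1}\sum_{r=k+1}^{2k}H_{2^{-r}}$ satisfies $\sup_m|c_m(H^{(k)})|\le C/k$.

Let $w_j=H^{(k)}(\theta_j)/N$ for $j\le N$. The Fourier series of $H^{(k)}$ converges absolutely and the points $m\cdot\omega$ are distinct in $\mathbb T$. It follows that $\sup_\lambda|\hat w(\lambda)|\le2C/k$ for large $N$. By equidistribution and compactness, for large $N$ the sum $\sum_jw_jf(x_j)$ is within $1/k$ of $\int H^{(k)}(f\circ X)\,dz$, uniformly on $\mathcal F_k$. Choose such an $N=N_k\ge k$. As $k\to\infty$, the statistic $\sum_jw_j\eta_j$ has vanishing bias and variance $O(|\nu|/k^2)$. Using the largest $k$ with $N_k\le n$ gives a consistent estimator.

*The case $d\le2$.* Put $u(y)=(y-t)_+$ and $V=u\circ X$. We use Bernstein's argument for absolute convergence. By convexity of $u$, the second difference $V(z+e)+V(z-e)-2V(z)$ is at least $-C|e|^2$. Its integral is zero, so its $L^1$ norm is $O(|e|^2)$. Its supremum norm is $O(|e|)$, so its squared $L^2$ norm is $O(|e|^3)$.

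Take $e$ of length $1/M$ along each axis. Parseval's identity gives
$$\sum_{M\le|m|_\infty<2M}|c_m(V)|^2\le CM^{-3}.$$
The corresponding sum of moduli is $O(M^{(d-3)/2})$. Thus $A=\sum_m|c_m(V)|<\infty$, and
$$\Big|\sum_jw_ju(x_j)\Big|^2\le A\sum_m|c_m(V)|\,|\hat w(m\cdot\omega)|^2 .$$

This is (2.1) for a point mass. The coin construction of Lemma A.2, applied to the whole sequence, gives a noise (A2) that equals $(u(x_j))_{j\ge1}$ with probability at least $1/4$. On these data a consistent estimator must tend to $1$, as we see by taking $f=u$ with no noise. It must also tend to $0$, as we see by taking $f=0$. This is impossible.

The last argument applies to $u(y)=y$ for every $d$, because $X$ is a trigonometric polynomial. So the slope of a linear $f$ is never consistently estimable under (D1) and (A2). □

**Proof of Theorem 3.3.** All the lower bounds follow from Lemmas A.4 and A.3(2). The estimator $\hat J=0$ gives $\Delta_n\le R$, which settles $d\le3$. For the other upper bounds we use Lemmas A.5–A.7 with $2R$ in place of $R$.

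*The cases $d=5,6$.* Take $b=n^{-1/\tau}$. By (A.6) and (A.10),
$$\|e_\lambda\|_b^2\le Cb^{d-4}\int|\hat\psi(v)|^2|v|^{4-d}\langle v\rangle^{2\tau}dv\le Cb^{d-4}.$$
So the form $cb^{4-d}\|\cdot\|_b^2$ belongs to $\mathcal Q_n$. Since $b^{-2-\kappa}/n=b^{d/2-2}$, Lemmas A.7 and A.3(1) give
$$\Delta_n\le C\big(b+b^{d/2-2}+b^{-2}n^{-2/(\kappa+1)}\big).$$
For $\tau=d=5$ the three terms are $n^{-1/5}$, $n^{-1/10}$ and $n^{-6/35}$. For $\tau=d=6$ all three equal $n^{-1/6}$. The exponents are continuous in $\tau$, so letting $\tau\downarrow d$ proves the assertion for almost every $\omega$.

*The case $d=4$.* Here we combine scales. Fix $a>0$, sufficiently small in terms of $\tau$, and define $Q$ by
$$\|y\|_Q^2=\int_{n^{-2a}}^{n^{-a}}\|y\|_b^2\,\frac{db}b .$$
On this range the error in Lemma A.7 is $O(n^{-a})$. Hence
$$\|u(x)\|_Q^2\ge a\log n\,\big(c\|Ju\|-Cn^{-a}\big)_+^2,\qquad u\in\mathcal F_{2R}. \tag{A.11}$$

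We claim that $\|e_\lambda\|_Q\le C$ for all $\lambda$. The integral of $|\hat\psi(bs)|^2\,db$ over our range is at most $C/|s|$. For $|s|>n^{3a}$ it is $O(|s|^{-6})$, because then $b|s|\ge|s|^{1/3}$. As $A_n$ is bounded, (A.10) gives
$$\|e_\lambda\|_Q^2\le C+C\int_{|s|\le n^{3a}}|s|^3|A_n(s,\lambda)|^2ds .$$

For $|s|\le n^{3a}$, the terms of (A.5) with $|m|>n^{4a}$ total $O(1/n)$, by (A.3). The remaining points $m\cdot\omega$ are $cn^{-4a\tau}$-separated. So at most one of them, with index $m_\lambda$, lies within $n^{-1/2}$ of $-\lambda$. Each of the others has $|\hat\rho(\lambda+m\cdot\omega)|\le C/n$. Therefore
$$|A_n(s,\lambda)|\le|c_{m_\lambda}(G_s)|+Cn^{16a-1},$$
where the first term is omitted if $m_\lambda$ does not exist. The second term contributes $O(n^{44a-2})$ to the integral. For the first, (A.3) gives, uniformly in $m$,
$$\int|s|^3|c_m(G_s)|^2ds\le C\int\min\Big(\frac{\langle s\rangle}{\langle m\rangle},\frac{\langle m\rangle}{\langle s\rangle}\Big)^2\frac{ds}{\langle s\rangle}\le C .$$
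This proves the claim, so $cQ\in\mathcal Q_n$. Now (A.11) and Lemma A.3(1) yield $\Delta_n\le C(\log n)^{-1/2}$. □

**Proof of Theorem 3.4.** (1) By the ergodic theorem and the separability of $C[0,1]$, almost every path $x$ satisfies
$$\frac1n\sum_{j\le n}v(x_j)v(x_{j+k})\to Ev(\xi_1)v(\xi_{1+k})\qquad\text{for all }v\in C[0,1],\ k\ge0 .$$
Suppose that such a path satisfies (2.1). For a Borel set $B$, put $v=\int_Bu\,\pi(du)$. Then $|\sum_jw_jv(x_j)|\le\|\hat w\|_{L^2(\nu)}$. By the Riesz representation theorem, $v(x_j)=\int e^{ij\lambda}\mu(d\lambda)$ for a finite complex measure $\mu$. As in Wiener's lemma, dominated convergence gives
$$Ev(\xi_1)v(\xi_{1+k})=\sum_\lambda|\mu\{\lambda\}|^2e^{ik\lambda}.$$
Thus the spectral measure of $v(\xi_j)-Ev(\xi_1)$ is purely atomic. By weak mixing it has no atoms, so it vanishes. The support condition then makes $v$ constant on $[0,1]$.

Let $B$ run through balls shrinking to a point $u_0$ in the support of $\pi$. Then $v/\pi(B)\to u_0$ uniformly, so $u_0$ is constant. This contradicts $\|Ju_0\|\ge\delta$. Strong consistency follows from Theorem 3.1 by conditioning on the design.

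(2) Only the upper bound remains to be proved. Let $g$ vanish outside $[0,1]$, with $\|g\|_2\le1$. The part of $g$ where $|g|>H$ has $L^1$ norm at most $1/H$. The covariance inequality for bounded variables and the density bounds give
$$|\operatorname{Cov}(g(\xi_1),g(\xi_{1+k}))|\le\inf_{H\ge1}C\big(\alpha(k)H^2+1/H\big)\le C\alpha(k)^{1/3}. \tag{A.12}$$

We also use Theorem 2 of Merlevède et al. (2009). For centred, geometrically strongly mixing variables with $|Y_j|\le H$,
$$P\Big(\Big|\sum_{j\le n}Y_j\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{v^2n+H^2+yH\log^2n}\Big).$$
Here $v^2=\sup_j\big(\operatorname{Var}Y_j+2\sum_{k>j}|\operatorname{Cov}(Y_j,Y_k)|\big)$, and $c$ depends only on the mixing bound.

Divide $[0,1]$ into $D=\lceil n^{1/6}\rceil$ cells $B_k$ of length $b=1/D$. Put
$$\phi_k(y)=b^{-3/2}\big(y-E[\xi_1\mid\xi_1\in B_k]\big)1_{B_k}(y).$$
For a unit vector $a\in\mathbb R^D$, the function $g=\sum_ka_k\phi_k$ has $Eg(\xi_1)=0$, $\|g\|_2\le1$ and $|g|\le\sqrt D$. Apply the inequality to $g(\xi_j)\cos j\lambda$ and $g(\xi_j)\sin j\lambda$, for which $v^2\le C$ by (A.12). With $y=A\sqrt{nD}$ and $n$ large, the bound is $2e^{-cA^2D}$.

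Take a union bound over a $\frac12$-net of the unit sphere with at most $5^D$ points, and over $n^2$ equally spaced frequencies. Between adjacent frequencies the sums change by $O(\sqrt D)$. Choosing $A$ large, we obtain, with probability tending to one,
$$\sup_\lambda\sum_k\Big|\sum_j\phi_k(\xi_j)e^{ij\lambda}\Big|^2\le CnD. \tag{A.13}$$
By (A.12) and Chebyshev's inequality, both outer thirds of every cell contain at least $cnb$ design points, except with probability $O(D^2/n)$. We work on these two events.

Let $\bar\xi_k$ be the mean of the design points in $B_k$, and define vectors $z_k$ by $z_{kj}=b^{-3/2}(\xi_j-\bar\xi_k)1_{B_k}(\xi_j)$. Then
$$|\hat z_k(\lambda)|\le\Big|\sum_j\phi_k(\xi_j)e^{ij\lambda}\Big|+\Big|\sum_j\phi_k(\xi_j)\Big|.$$
By (A.13), the matrix $Q=c(nD)^{-1}\sum_kz_kz_k^\top$ belongs to $\mathcal Q_n$.

Let $u\in\mathcal D(2R,\delta)$, and let $L$ be the maximum of $|u'|$ over the closed cells that contain no jump point. The other cells form at most $2R$ runs. Each run has length $O(b)$ and is flanked by jump-free cells, so its total jump is at most $2L+Cb$ in modulus. Moving the atoms of each run to a single point changes $Ju$ by $O(b)$ in norm. Hence $\delta\le C(L+b)$.

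If $\delta/b$ exceeds a large constant, there is consequently a jump-free cell $B_k$ on which $u'$ has constant sign and $|u'|\ge c\delta$. Writing the empirical covariance on this cell as a sum over pairs of points, we get
$$\Big|\sum_jz_{kj}u(\xi_j)\Big|\ge c\delta b^{-3/2}\sum_{\xi_j\in B_k}(\xi_j-\bar\xi_k)^2\ge c\delta nb^{3/2}.$$
Thus $I_n(2R,\delta)\ge c\delta^2nb^4\ge c(\delta/b)^2$. Lemma A.3(1) gives $\Delta_n\le Cb\le Cn^{-1/6}$. □
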